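\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep,leftmargin=2em}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dd}{\mathrm d}

\begin{document}
\begin{center}
{\Large\bfseries Recovery Thresholds for\\[2pt] Length-Normalized Policy Updates\par}
\vspace{10pt}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A length-normalized policy update can lower task success. We determine when the loss must be temporary. For a log-linear policy with separable binary rewards, let $\kappa$ be the ratio of the longest to the shortest length, and let $\rho$ be the margin divided by the spread within reward classes. The threshold is $\kappa=1+(\sqrt\rho+\sqrt{1+\rho})^2$. Below it, sampled training on one request converges almost surely to success one, from every initialization and at every constant step size. With many requests, shared parameters, and per-request baselines, the same holds unless some request's success probability comes arbitrarily close to zero. Resampling removes this exception. Above the threshold, the expected dynamics can be trapped at arbitrarily low success, or can cycle forever between nearly certain success and nearly certain failure. Recovery on all separable one-request problems therefore holds exactly when lengths vary by at most a factor of two. With a baseline shared across different requests, no ratio above one is safe for log-linear policies. For tabular natural-gradient training in stochastic environments, we find the exact worst-case long-run return. When certain success is attainable, it equals $\min\{1,1/(\kappa-1)\}$.
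\end{abstract}

\section{Introduction}
A training curve that turns downward leaves a practical choice: wait or intervene. Waiting is reasonable if the update will eventually solve every task that its unbiased counterpart solves. The sign of the current step does not reveal whether this is so.

Group relative policy optimization (GRPO) divides the contribution of each trajectory by its length \cite{shao}. Dr.~GRPO and DAPO remove this per-trajectory weight \cite{liu,yu}, and Nohara et al.\ associate it with unstable training when lengths vary widely within a prompt \cite{nohara}. Schwab \cite{schwab} analyzes its single-rollout version. The expected update can decrease success and need not be the gradient of any function. In an accompanying experiment, training nevertheless recovers from its early loss. That analysis is local and makes no convergence claim.

We ask when recovery is guaranteed. Schwab identifies two obstacles to ascent that persist under the natural gradient: restricted parameters and a stochastic environment. We find a sharp global answer for each. In both cases the critical length ratio for solvable tasks is two.

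\paragraph{Contribution and relation to prior work.}
The main result is Theorem~\ref{thm:main}, an exact threshold between global convergence and permanent loss under linear function approximation. Proposition~\ref{prop:floor} gives the exact worst-case return in stochastic environments. We start from the conditional covariance identity in \cite[Proposition~4.1]{schwab}. The one-parameter descent example in that paper, at length ratio $100$, lies above our threshold.

Existing convergence results for linear softmax policies concern unnormalized gradients. Mei et al.\ and Lin et al.\ use order-preserving features with further geometric conditions \cite{mei,lin}. Mousavi-Hosseini and Erdogdu use a token-level margin and a unique correct response \cite{mousavi}. Individual prompts can be lost even without length weights \cite{lost}, so our threshold counterexamples use a single request.

Several tools are borrowed. The finite-time bound is a perceptron argument \cite{novikoff}. The almost-sure proof uses the large-scale view of margin growth in \cite{lyu,schechtman} and an elementary case of the nonsmooth chain rule \cite{bolte}. Here these ideas are applied to a field with no potential, whose coefficients can be negative. The cycle uses the standard approximation of curves by curves transverse to a contact structure \cite{geiges}. The bound for stochastic environments combines the natural-gradient regret identity \cite{agarwal} with an inequality of the type used for robust price-of-anarchy bounds \cite{roughgarden}.

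\section{Background and model}\label{sec:model}
\subsection{Trajectories, features, and margin}
Requests $x$ have probabilities $q_x>0$ on a finite set. Each request has finitely many trajectories $i$, with a reward $R\in\{0,1\}$, a feature $\phi_{xi}\in\R^d$, and a weight $w\in[1,\kappa]$. Both rewards occur for each request. Inverse-length weighting is $w=T_{\max}/T$, with $\kappa=T_{\max}/T_{\min}$; the constant numerator only rescales the step. Put $\lambda=\kappa-1$. As in \cite{schwab}, prescribed lengths can be realized by forced steps after a sampled choice.

The \emph{log-linear policy} and its score are
\begin{equation}
 p_\theta(i\mid x)\propto p_0(i\mid x)\exp(\theta^\top\phi_{xi}),
 \qquad S=\phi_{xi}-\E[\phi\mid x].
\end{equation}
The reference policy $p_0$ is positive, and $\Lambda=\max_{x,i}\log(1/p_0(i\mid x))$. Write $J_x=\E[R\mid x]$, $J=\sum_xq_xJ_x$, and $\ell_x=\log(J_x/(1-J_x))$.

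A problem is \emph{separable with relative margin} $\rho\in(0,\infty]$ if there are a unit vector $e$ and numbers $\gamma>0$, $\sigma\geq0$ with $\rho=\gamma/\sigma$ such that, for every request,
\begin{equation}\label{eq:margin}
\begin{aligned}
 e^\top(\phi_{xi}-\phi_{xj})&\geq\gamma &&\text{if $i$ succeeds and $j$ fails},\\
 |e^\top(\phi_{xi}-\phi_{xj})|&\leq\sigma &&\text{if $i$ and $j$ have the same reward}.
\end{aligned}
\end{equation}
The case $\rho=\infty$ includes rewards that are affine in the features. Invertible linear changes of the features preserve $\rho$. The convergence results therefore also cover every fixed positive definite preconditioner.

\subsection{Baselines and updates}
Fix a request. Let $p^\pm$, $\E_\pm$, and $\Cov_\pm$ refer to conditioning on success or failure, and let $\sum_\pm$ range over the corresponding trajectories. Define
\begin{equation}
 \mu_\pm=\E_\pm[w],\qquad c_x=(1-J_x)\mu_++J_x\mu_-,\qquad
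 G_x=\frac{\E_+[wS]-\E_-[wS]}{c_x}.
\end{equation}
Then $c_x\in[1,\kappa]$, and the centered, length-normalized field is
\begin{equation}\label{eq:field}
 F_x=\E[w(R-J_x)S\mid x]=c_xJ_x(1-J_x)G_x.
\end{equation}
For one request we omit $x$. In that case $F=\nabla K-J\nabla H$, where $H=\E[w]$ and $K=\E[wR]$. The \emph{Euclidean flow} is $\dot\theta=F$. The \emph{natural flow} is $\dot\theta=\Cov(\phi)^{-1}F$, taken on the span of the feature differences.

Sampled training is $\theta_{n+1}=\theta_n+\eta g_n$ with a constant $\eta>0$. Call the update \emph{admissible} if there are constants $A,V$ and functions $\omega_x(\theta)$, with sum $\omega$, such that conditional on the past
\begin{equation}\label{eq:admissible}
\begin{gathered}
 \E[g_n]=\sum_x\omega_xG_x,\qquad \E\|g_n\|^2\leq V\omega,\\
 A^{-1}q_xJ_x(1-J_x)\leq\omega_x\leq Aq_x(1-J_x),
\end{gathered}
\end{equation}
with all quantities evaluated at $\theta_n$. There are three basic examples. Each first draws $x\sim q$.
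\begin{enumerate}[label=(\roman*)]
\item The \emph{group update} draws $B\geq2$ trajectories and uses
$g=B^{-1}\sum_kw_k(R_k-\overline R)S_k/D(\overline R)$, where $D$ is any positive function. Conditioning on $\overline R$ gives $\omega_x=q_xc_x\E[\overline R(1-\overline R)/D(\overline R)]$. The bounds follow from $\E[\overline R(1-\overline R)]=(1-B^{-1})J_x(1-J_x)$ and $\|g\|=O(\overline R(1-\overline R))$. This includes on-policy GRPO without a KL penalty. For one request and $D=1$, it is the estimator of \cite{schwab}.
\item The \emph{critic update} draws one trajectory and uses $g=w(R-J_x)S$. Here $\omega_x=q_xc_xJ_x(1-J_x)$.
\item The \emph{retry update} draws one trajectory and does nothing if it succeeds. Otherwise it resamples until a success appears, and uses the value of $wS$ on that success minus its value on the first failure. Here $\omega_x=q_xc_x(1-J_x)$. This weights $F_x$ by $1/J_x$, as in likelihood-based training \cite{davis,tajwar}.
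\end{enumerate}
All three updates are bounded. Their constants $A,V$ depend only on $\kappa$, $B$, $D$, and the diameter of the features. Averages of independent copies remain admissible.

\section{The recovery threshold}\label{sec:threshold}
Define
\begin{equation}
 \kappa_c(\rho)=1+\bigl(\sqrt\rho+\sqrt{1+\rho}\bigr)^2,\qquad \kappa_c(\infty)=\infty.
\end{equation}

\begin{theorem}[Recovery threshold]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let a problem have relative margin $\rho$, and let $\kappa<\kappa_c(\rho)$. Run an admissible update from any initial parameter with any $\eta>0$. If there is one request, or if the retry update is used, then almost surely
\begin{equation}\label{eq:recovery}
 J(\theta_n)\to1,\qquad \sum_{n<N}(1-J(\theta_n))=O(\log N).
\end{equation}
In every other case, \eqref{eq:recovery} holds almost surely on the event $\inf_{n,x}J_x(\theta_n)>0$. For one request, the Euclidean and natural flows also satisfy $J\to1$ from every initial parameter.
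\item Let $0<\rho<\infty$, $\kappa>\kappa_c(\rho)$, and $0<\varepsilon<1/2$. There is a one-request problem with relative margin $\rho$ on which both flows have an attracting equilibrium with $0<J<\varepsilon$. There is another on which the Euclidean flow has an attracting periodic orbit with $\min J<\varepsilon$ and $\max J>1-\varepsilon$.
\end{enumerate}
In particular, the flows recover on every separable one-request problem with weights in $[1,\kappa]$ if and only if $\kappa\leq2$.
\end{theorem}

Part (a) is proved in Section~\ref{sec:recovery} and part (b) in Section~\ref{sec:loss}. The last statement follows because $\kappa_c(\rho)>2$ and $\kappa_c(\rho)\to2$ as $\rho\to0$. Unnormalized training is the case $\kappa=1$. It therefore solves both problems in (b) from every initialization.

The threshold comes from writing $G_x$ as a difference of two averages with signed coefficients. Put
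\begin{equation}\label{eq:nu}
 \nu=\max_{0\leq y\leq1}\{\lambda y(1-y)-y\}
 =\begin{cases}0,&\kappa\leq2,\\[2pt] \dfrac{(\kappa-2)^2}{4(\kappa-1)},&\kappa>2,\end{cases}
 \qquad \gamma_\kappa=\gamma-\nu\sigma.
\end{equation}
For $\kappa>2$ we have $2\sqrt\nu=\sqrt\lambda-1/\sqrt\lambda$. Hence $\gamma_\kappa>0$ exactly when $\kappa<\kappa_c(\rho)$.

\begin{proposition}[Signed class averages]\label{prop:signed}
Fix $x$ and $\theta$. In each reward class put $\alpha_{xi}=p_i^\pm\{1+(w_i-\mu_\pm)/c_x\}$. Then
\begin{equation}\label{eq:signed}
 G_x=\sum\nolimits_+\alpha_{xi}\phi_{xi}-\sum\nolimits_-\alpha_{xi}\phi_{xi},\qquad
 \sum\nolimits_\pm\alpha_{xi}=1,\qquad |\alpha_{xi}|\leq\kappa p_i^\pm.
\end{equation}
Moreover,
\begin{equation}\label{eq:two}
 e^\top G_x\geq\gamma_\kappa,\qquad |\theta^\top G_x-\ell_x|\leq4\kappa\Lambda.
\end{equation}
\end{proposition}
\begin{proof}
Omit $x$ and put $\delta=\E_+\phi-\E_-\phi$. Since $\E_+S=(1-J)\delta$ and $\E_-S=-J\delta$,
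\[
 cG=c\delta+\Cov_+(w,\phi)-\Cov_-(w,\phi).
\]
This is the identity of \cite[Proposition~4.1]{schwab}. Expanding the covariances gives \eqref{eq:signed}, where the bound uses $|w_i-\mu_\pm|\leq\lambda$ and $c\geq1$.

Suppose $\mu_+\geq\mu_-$. Then $c\geq\mu_-$, so every failure coefficient is positive. Let $E$ be the set of successes with negative coefficients, and let $y=p^+(E)$. Their total negative mass is
\[
 -\sum_{i\in E}\alpha_i=-\frac{\Cov_+(w,\mathbf 1_E)}{c}-y\leq\lambda y(1-y)-y\leq\nu.
\]
With $h_i=e^\top\phi_i$, it follows that $\sum_+\alpha_ih_i\geq\min_+h_i-\nu\sigma$ and $\sum_-\alpha_ih_i\leq\max_-h_i$. This proves the first bound in \eqref{eq:two}. If $\mu_-\geq\mu_+$, exchange the classes and replace $e$ by $-e$.

Up to a constant independent of $i$, $\theta^\top\phi_i$ equals $\log(p_\theta(i)/p_0(i))$. Therefore
\[
 \theta^\top G-\ell=\sum\nolimits_+\alpha_i\log\frac{p_i^+}{p_0(i)}-\sum\nolimits_-\alpha_i\log\frac{p_i^-}{p_0(i)}.
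\]
There are at most $\exp\Lambda$ trajectories, so each $p^\pm$ has entropy at most $\Lambda$. Each sum thus has absolute value at most $2\kappa\Lambda$.
\end{proof}

The restricted example in \cite{schwab} has features $(-9,1,8)$ and rewards $(0,1,1)$. Its relative margin is $10/7$, so it recovers whenever $\kappa<(34+2\sqrt{170})/7\approx8.58$. The unrestricted three-outcome softmax has $\rho=\infty$.

Recovery does not imply ascent. Whenever $F$ and $\nabla J$ are linearly independent, some positive definite $M$ satisfies $\nabla J^\top MF<0$, and preconditioning leaves $\rho$ unchanged. A convergence proof therefore cannot use the return as a Lyapunov function.

\section{Convergence below the threshold}\label{sec:recovery}
Throughout this section, $\gamma_\kappa>0$.

\subsection{A finite-time bound}
An initial parameter can be absorbed into $p_0$, so take $\theta_0=0$.

\begin{proposition}[Total update mass]\label{prop:finite}
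For every admissible update, $\eta>0$, and $N\geq1$,
\begin{equation}\label{eq:finite}
 \sum_{n<N}\E[\omega(\theta_n)]\leq A+\frac{2\log N+8\kappa\Lambda+\eta V}{\eta\gamma_\kappa^2}.
\end{equation}
\end{proposition}
\begin{proof}
Call the left side $\Omega$. By \eqref{eq:two}, $\E[e^\top\theta_N]\geq\eta\gamma_\kappa\Omega$. Also $\ell_x\leq-\log(1-J_x)\leq\log(Aq_x/\omega_x)$. Jensen's inequality gives
\[
 \sum_{n<N}\sum_x\E[\omega_x\ell_x]\leq\Omega\log(AN/\Omega).
\]
Expand $\|\theta_{n+1}\|^2$, use \eqref{eq:admissible} and \eqref{eq:two}, and sum over $n$:
\[
 (\eta\gamma_\kappa\Omega)^2\leq\E\|\theta_N\|^2
 \leq2\eta\Omega\{\log(AN/\Omega)+4\kappa\Lambda\}+\eta^2V\Omega.
\]
If $\Omega\geq A$, the logarithm is at most $\log N$, and \eqref{eq:finite} follows. Otherwise it is immediate.
\end{proof}

For the retry update, \eqref{eq:finite} bounds the cumulative expected failure probability. For the group and critic updates, it bounds the cumulative reward variance $\sum_xq_xJ_x(1-J_x)$ up to the factor $A$. Neither the dimension nor the number of requests appears.

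\subsection{Almost-sure recovery}
The preceding bound permits infinitely many collapses, and it permits $J\to0$ for the group update. To exclude both, we rescale the whole path. In the limit, the update increases a piecewise linear margin, whatever the signs of the coefficients $\alpha_{xi}$.

\begin{proposition}[Last-iterate convergence]\label{prop:as}
For every admissible update, initial parameter, and $\eta>0$, conclusion \eqref{eq:recovery} holds almost surely on the event
\begin{equation}\label{eq:balance}
 \sup_n\max_{x,x'}\ \frac{\omega_x(\theta_n)}{\omega(\theta_n)}\cdot\frac{1-J_{x'}(\theta_n)}{1-J_x(\theta_n)}<\infty.
\end{equation}
For one request, the Euclidean flow satisfies $J\to1$.
\end{proposition}
\begin{proof}
\emph{Clock and noise.} Put $s_n=\eta\sum_{k<n}\omega(\theta_k)$, and let $M_n$ be the martingale part of $\theta_n-\theta_0$. Each coordinate of $M_n$ has predictable quadratic variation at most $\eta Vs_n$. A square-integrable martingale converges almost surely where this variation is bounded, and is of smaller order than the variation elsewhere \cite[Sections~12.13--12.14]{williams}.

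If $s_n$ were bounded, then $M_n$ would converge. The drift would be absolutely summable, since each $G_x$ is bounded. Thus $\theta_n$ would converge, and \eqref{eq:admissible} would bound $\omega(\theta_n)$ away from zero, a contradiction. Almost surely, therefore, $s_n\to\infty$ and $M_n=o(s_n)$. Fix such a path satisfying \eqref{eq:balance}.

For $s_n\leq s<s_{n+1}$, set $\theta(s)=\theta_n$ and $\chi_x(s)=\omega_x(\theta_n)/\omega(\theta_n)$, and let $\alpha_{xi}(s)$ be the coefficient at $\theta_n$. The clock increments are at most $\eta A$, so
\begin{equation}\label{eq:integral}
 \theta(s)=\int_0^s\sum_x\chi_x(r)G_x(\theta(r))\,\dd r+o(s).
\end{equation}

\emph{Rescaling.} Take any sequence $L_k\to\infty$. By \eqref{eq:integral} and the Arzel\`a--Ascoli theorem, along a subsequence $\theta(L_kt)/L_k$ converges uniformly on $[0,1]$ to a Lipschitz path $z$ with $z(0)=0$. Along a further subsequence, the bounded functions $\chi_x(L_k\,\cdot)$ and $(\chi_x\alpha_{xi})(L_k\,\cdot)$ converge weakly in $L^2[0,1]$, to $\bar\chi_x\geq0$ and $\beta_{xi}$. Passing to the limit in \eqref{eq:signed}, \eqref{eq:two}, and \eqref{eq:integral} gives, almost everywhere,
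\begin{equation}\label{eq:limit}
\begin{gathered}
 \dot z=\sum_x\Bigl(\sum\nolimits_+\beta_{xi}\phi_{xi}-\sum\nolimits_-\beta_{xi}\phi_{xi}\Bigr),\\
 \sum\nolimits_\pm\beta_{xi}=\bar\chi_x,\qquad \sum_x\bar\chi_x=1,\qquad e^\top\dot z\geq\gamma_\kappa.
\end{gathered}
\end{equation}
Define
\[
 h_x^\pm(z)=\max\nolimits_\pm z^\top\phi_{xi},\qquad m_x=h_x^+-h_x^-,\qquad m=\min_xm_x.
\]
These functions are Lipschitz and positively homogeneous, and $|\ell_x(\theta)-m_x(\theta)|\leq\Lambda$. Two support properties hold almost everywhere.
\begin{enumerate}[label=(\Roman*)]
\item If $z^\top\phi_{xi}<h_x^\pm(z)$ for the class of $i$, then $\beta_{xi}=0$.
\item If $m_x(z)>\max\{m(z),0\}$, then $\bar\chi_x=0$.
\end{enumerate}
For (I), use $|\alpha_{xi}|\leq\kappa\exp(\Lambda+\theta^\top\phi_{xi}-h_x^\pm(\theta))$. For (II), let $x'$ attain $m(z(t))$. By \eqref{eq:balance}, $\chi_x$ is at most a constant times $(1+\exp\ell_{x'})/(1+\exp\ell_x)$. In each case the bound, evaluated at $\theta(L_kt)$, tends to zero at every $t$ in the stated set. Bounded convergence then shows that the weak limit vanishes there.

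\emph{Growth of the margin.} Take the inner product of the equation for $\dot z$ with $z$. Properties (I) and (II) give
\begin{equation}\label{eq:radial}
 z^\top\dot z=\sum_x\bar\chi_xm_x(z)\leq\max\{m(z),0\}.
\end{equation}
Two Lipschitz functions of $t$ have equal derivatives almost everywhere on the set where they agree. By (I), $\dot z^\top\phi_{xi}=\frac{\dd}{\dd t}h_x^\pm(z)$ almost everywhere on $\{\beta_{xi}\ne0\}$. Taking the inner product with $\dot z$ therefore gives
\[
 \|\dot z\|^2=\sum_x\bar\chi_x\frac{\dd}{\dd t}m_x(z).
\]
Where $m(z)>0$, property (II) leaves only requests with $m_x(z)=m(z)$. Applying the same fact about derivatives again yields
\begin{equation}\label{eq:growth}
 \frac{\dd}{\dd t}m(z)=\|\dot z\|^2\geq\gamma_\kappa^2
 \quad\text{almost everywhere on }\{m(z)>0\}.
\end{equation}
By \eqref{eq:limit}, $\|z(t)\|\geq\gamma_\kappa t$. Integrating \eqref{eq:radial} shows that $m(z(t_0))>0$ for arbitrarily small $t_0>0$. By \eqref{eq:growth}, the margin stays positive after any such time and grows at rate at least $\gamma_\kappa^2$. Hence $m(z(1))\geq\gamma_\kappa^2$.

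\emph{Conclusion.} Since the sequence $L_k$ was arbitrary,
\[
 \liminf_{n\to\infty}\ \min_x\ell_x(\theta_n)/s_n\geq\gamma_\kappa^2.
\]
Thus every $J_x\to1$. Eventually $s_{n+1}-s_n\leq\eta A\exp(-\gamma_\kappa^2s_n/2)$. The sequence $\exp(\gamma_\kappa^2s_n/2)$ then has bounded increments, so $s_N=O(\log N)$. Once every $J_x\geq1/2$, \eqref{eq:admissible} gives $1-J\leq2A\omega$, which proves \eqref{eq:recovery}. For the flow, use $s=\int cJ(1-J)\,\dd t$ and omit the martingale.
\end{proof}

Condition \eqref{eq:balance} is automatic for one request. For the retry update, its left side is at most $\kappa/\min_xq_x$. For any admissible update, it is at most $A^2/\inf_{n,x}q_xJ_x(\theta_n)$. This proves the sampled statements of Theorem~\ref{thm:main}(a).

\begin{remark}[Piecewise linear logits]\label{rem:network}
Suppose each logit is a continuous selection from finitely many linear functions of $\theta$, and the update uses the gradient of a currently active piece. If \eqref{eq:margin} holds for all choices of pieces, Proposition~\ref{prop:as} remains valid. Index $\beta$ by trajectory and piece, and let $h_x^\pm$ be the largest logit in the class. A piece whose value at $z$ differs from $h_x^\pm(z)$ is eventually inactive or has vanishing conditional probability. This gives (I), and the remaining steps are unchanged.

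For example, take logits $\sum_ka_k\psi(W_k^\top\phi_{xi})$, with a leaky ReLU $\psi$ and fixed signs $a_k$. Suppose $e^\top\phi_{xi}$ is positive on successes and negative on failures. The direction $(a_ke)_k$, used in \cite{brutzkus}, then separates all pieces. Thus the conclusion holds at every width when $\kappa\leq2$.
\end{remark}

\subsection{The Fisher metric}
\begin{proposition}[Natural flow]\label{prop:natural}
For one request, the natural flow exists for all positive times and satisfies $J\to1$.
\end{proposition}
\begin{proof}
Let $\mathcal P$ be the convex hull of the features. The mean $\bar\phi=\E\phi$ maps the policy family diffeomorphically onto the relative interior of $\mathcal P$. It extends to a homeomorphism between the closures. The distribution with a given mean is supported exactly on the trajectories whose features lie in the smallest face containing that mean \cite[Chapter~9]{bn}.

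In mean coordinates the flow is $\dd\bar\phi/\dd t=F=\Cov(w(R-J),\phi)$. Every affine function $g\geq0$ on $\mathcal P$ satisfies $|\frac{\dd}{\dd t}g(\bar\phi)|\leq\kappa g(\bar\phi)$, so the boundary is not reached in finite time.

The bounded quantity $e^\top\bar\phi$ has derivative at least $\gamma_\kappa J(1-J)$. Hence $\int_0^\infty J(1-J)\,\dd t<\infty$. By \eqref{eq:field}, $\bar\phi$ converges. The policy therefore converges, with limiting return zero or one.

Suppose the limit is zero. The limiting face then contains no successful feature. Choose an affine $g\geq0$ on $\mathcal P$ that vanishes exactly on this face. By \eqref{eq:signed},
\[
 \frac{\dd}{\dd t}g(\bar\phi)=cJ(1-J)\Bigl(\sum\nolimits_+\alpha_ig(\phi_i)-\sum\nolimits_-\alpha_ig(\phi_i)\Bigr).
\]
On successes, $c\alpha_i=p_i^+\{w_i-J(\mu_+-\mu_-)\}$ is positive for small $J$. The first sum is then at least $\min_+g(\phi_i)>0$. The second has absolute value at most $\kappa g(\bar\phi)/(1-J)\to0$. Thus $g(\bar\phi)$ is positive and eventually increasing, although it tends to zero. This is a contradiction.
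\end{proof}

\section{Permanent loss}\label{sec:loss}
\subsection{A three-outcome trap}
Let $0<\rho<\infty$ and $\kappa>\kappa_c(\rho)$, so that $\nu>\rho$. Take one request, one parameter, and three trajectories
\begin{equation}\label{eq:three}
 (R,w,\phi)=(1,1,\rho),\quad(0,\kappa,0),\quad(0,1,-1),
\end{equation}
with reference masses proportional to $(\tau,1,1)$. These are a long success, a short failure, and a long failure. The relative margin is $\rho$, and $J$ increases strictly from zero to one with $\theta$.

\begin{proposition}[Trap at low success]\label{prop:trap}
Let $\varepsilon>0$. For sufficiently small $\tau$, there are $\theta_\circ<\theta_a<\theta_b$ such that
\[
 F(\theta_\circ)=0,\qquad F'(\theta_\circ)<0,\qquad F<0\ \text{on }[\theta_a,\theta_b],\qquad J(\theta_b)<\varepsilon.
\]
Thus $\theta_\circ$ attracts both flows, and either flow started below $\theta_b$ has $J<\varepsilon$ forever. For each bounded admissible update, there are $C_1,C_2>0$ such that, for all $\theta_0\leq\theta_a$, $\eta>0$, and $N\geq1$,
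\begin{equation}\label{eq:escape}
 \Pr\Bigl\{\max_{n\leq N}J(\theta_n)\geq\varepsilon\Bigr\}\leq C_1N\exp(-C_2/\eta).
\end{equation}
\end{proposition}
\begin{proof}
The probability of the long failure, conditional on failure, is $y=1/(1+\exp\theta)$. We have $\mu_+=1$, $\mu_-=1+\lambda(1-y)$, and $c=1+\lambda J(1-y)$. Equation~\eqref{eq:signed} gives
\begin{equation}\label{eq:trap}
 \frac{F}{J(1-J)}=c(\rho+y)-\lambda y(1-y).
\end{equation}
As $\tau\to0$, $J$ and its derivative tend to zero on compact sets. The right side therefore converges locally in $C^1$ to $\rho+y-\lambda y(1-y)$. This quadratic is positive at $y=0$ and $y=1$, and its minimum on $[0,1]$ is $\rho-\nu<0$. It has two simple roots in $(0,1)$. Since $y$ decreases with $\theta$, the larger root gives a zero with negative derivative in $\theta$, followed by an interval of negative values. Both persist for small $\tau$. In one dimension the natural field is a positive multiple of $F$.

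For the sampled update, suppose $|g_n|\leq D_0$. On $[\theta_a,\theta_b]$ its conditional mean is at most $-\delta$ for some $\delta>0$. Put $\zeta=2\delta/D_0^2$ and $Y_n=\exp(\zeta(\theta_n-\theta_a)/\eta)$, stopped when $\theta_n\geq\theta_b$. Inside the interval, Hoeffding's lemma gives $\E[Y_{n+1}\mid\text{past}]\leq Y_n$. Below it, $Y_{n+1}\leq\exp(\zeta D_0)$. Hence $\E Y_N\leq1+N\exp(\zeta D_0)$, and Markov's inequality proves \eqref{eq:escape}.
\end{proof}

For $\kappa=5$ and $\rho=1/2$, the limiting quadratic is $4(y-\tfrac14)(y-\tfrac12)$. Moving toward success also makes failures shorter. Short failures are penalized more heavily, and this effect stops the update near $y=1/2$.

\subsection{Repeated collapse}
A policy can also become nearly perfect and then lose almost all of its success, infinitely often.

\begin{proposition}[Attracting cycle]\label{prop:cycle}
Let $0<\rho<\infty$, $\kappa>\kappa_c(\rho)$, and $0<\varepsilon<1/2$. There is a one-request log-linear problem with three parameters, weights in $\{1,\kappa\}$, and relative margin $\rho$ whose Euclidean flow has a hyperbolic attracting periodic orbit with $\min J<\varepsilon$ and $\max J>1-\varepsilon$.
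\end{proposition}
\begin{proof}
Use four types $(R,w,h)$: the three in \eqref{eq:three} and a short success $(1,\kappa,\rho)$. On the open simplex $\Delta$ of type distributions, $(J,H,K)$ are affine coordinates. Put $\Theta=\dd K-J\,\dd H$. A policy with type distribution $\pi(\theta)$ has field components $F_k=\Theta(\partial_k\pi)$.

Let $\pi^u$ be the distribution proportional to $\pi\exp(uh)$, and put $f(\pi,u)=\Theta(\partial_u\pi^u)$. Start from the equilibrium in Proposition~\ref{prop:trap} and give the fourth type a small mass. The zero is simple, so the implicit function theorem provides $\pi_\circ\in\Delta$ with
\[
 J(\pi_\circ)<\varepsilon,\qquad f(\pi_\circ,0)=0,\qquad\partial_uf(\pi_\circ,0)<0.
\]

\emph{A loop on which $\Theta$ is positive.} Choose a smooth loop $(J_0,H_0,K_0)(\varphi)$ in $\Delta$, parameterized by an angle, that starts at $\pi_\circ$ and visits $\{J>1-\varepsilon/2\}$. For $\delta>0$ and a positive integer $n$, define a loop $\Gamma$ by
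\[
\begin{gathered}
 J=J_0+\delta(\cos n\varphi-1),\qquad H=H_0-\delta\sin n\varphi,\\
 K=K_0-(J_0-\delta)\delta\sin n\varphi-\tfrac14\delta^2\sin2n\varphi.
\end{gathered}
\]
For small $\delta$ and every $n$, this loop lies in $\Delta$, starts at $\pi_\circ$, and visits $\{J>1-\varepsilon\}$. Differentiation gives $K'-JH'=n\delta^2/2+O(1)$, with a remainder bounded uniformly in $n$ and $\varphi$. Fix $n$ so large that this is positive. Then choose $u_0>0$ such that, for $|u|\leq u_0$, the loop $\Gamma^u$ visits both $\{J<\varepsilon\}$ and $\{J>1-\varepsilon\}$ and satisfies
\[
 a(\varphi,u):=\Theta(\partial_\varphi\Gamma^u)>0.
\]

\emph{A smooth policy with a cycle.} Let $(r,\vartheta)$ be polar coordinates for $(\theta_1,\theta_2)$. For an increasing circle diffeomorphism $\psi$ and a number $\zeta>0$, define on $1/2\leq r\leq2$
\[
 \varphi=\psi(\vartheta-(r-1)^2),\qquad \Pi(\theta_1,\theta_2)=\Gamma(\varphi),\qquad u=\zeta\theta_3.
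\]
Consider the policy with type distribution $\Pi^u$. Its flow satisfies $\dot r=-2a\psi'(r-1)$. The cylinder $r=1$ is invariant, and it attracts exponentially while $|u|\leq u_0$. On it,
\[
 \dot\varphi=a(\psi')^2,\qquad
 \frac{\dd u}{\dd\varphi}=\zeta^2\bigl((\psi^{-1})'(\varphi)\bigr)^2\frac{f(\Gamma(\varphi),u)}{a(\varphi,u)}.
\]
Given any smooth positive probability density $b$ on the circle, we can choose $\psi$ with $((\psi^{-1})')^2=Cb$ for a constant $C>0$. As $b$ concentrates at $\varphi=0$, the function
\[
 \bar f(u)=\int b(\varphi)\frac{f(\Gamma(\varphi),u)}{a(\varphi,u)}\,\dd\varphi
\]
converges in $C^1[-u_0,u_0]$ to $f(\pi_\circ,u)/a(0,u)$. Fix $b$ so that $\bar f(u_1)=0$ and $\bar f'(u_1)<0$ at some $|u_1|<u_0$.

Near $u_1$, the return map after one revolution is $u\mapsto u+C\zeta^2\bar f(u)+O(\zeta^4)$, with the remainder bounded in $C^1$. For small $\zeta$ it has a fixed point with multiplier in $(0,1)$, and the corresponding orbit remains in $|u|<u_0$. The radial multiplier also lies in $(0,1)$. Fix such a $\zeta$. The orbit is hyperbolic and attracting, and it has the required range of returns.

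\emph{Log-linear realization.} Using a cutoff and the convexity of $\Delta$, extend $\Pi$ from a neighborhood of the unit circle to a smooth map $\R^2\to\Delta$ that is constant outside a compact set. In the coordinates $\xi_k=1/(1+\exp(-\theta_k))$, it becomes a smooth map $\widetilde\Pi$ on $[0,1]^2$.

Take trajectories $(k_1,k_2,j)$, where $0\leq k_1,k_2\leq N$ and $j$ is a type. Assign them the reward and weight of $j$, together with
\[
 \phi=(k_1,k_2,\zeta h_j),\qquad
 p_0\propto\binom N{k_1}\binom N{k_2}\widetilde\Pi_j(k_1/N,k_2/N).
\]
The type distribution of this log-linear policy is $(B_N\widetilde\Pi(\xi))^u$, where $B_N$ is the bivariate Bernstein operator. For a $C^2$ function, its Bernstein polynomials converge uniformly together with their derivatives through order two \cite{kingsley}. The update fields therefore converge in $C^1$ near the orbit.

A hyperbolic periodic orbit persists under $C^1$-small perturbations, by the implicit function theorem applied to its return map. Thus a large $N$ gives the required cycle. The direction $e=(0,0,1)$ satisfies \eqref{eq:margin} with $\gamma=\zeta\rho$ and $\sigma=\zeta$.
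\end{proof}

This completes the proof of Theorem~\ref{thm:main}. For one request, the mean of each update in Section~\ref{sec:model} is a smooth positive multiple of $F$. The same trap and cycle therefore occur in the mean dynamics of GRPO at every group size.

\subsection{A baseline shared across requests}
Single-rollout batch centering uses the overall return as its baseline. Its mean is a positive constant times $\E[w(R-J)S]$ \cite[Proposition~3.1]{schwab}. When requests differ, this field has no safe length ratio above one, even at infinite relative margin.

\begin{proposition}[Shared baseline]\label{prop:shared}
Let $\kappa>1$ and $0<q<1$. Let a request of mass $q$ succeed surely, with zero score. Give the remaining request the trajectories
\[
 (R,w,\phi)=(0,1,(0,0)),\quad(0,\kappa,(1,0)),\quad(1,1,(2,1)).
\]
The flow $\dot\theta=\E[w(R-J)S]$ satisfies $J\to q$ on a nonempty open set of initial parameters. With request-conditional baselines, or without length weights, $J\to1$ from every initial parameter.
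\end{proposition}
\begin{proof}
Write $p_1,p_2,p_3$ for the three probabilities. Adding $J$ to the values $w(R-J)$ gives $(0,-\lambda J,1)$. Hence $\dot\theta=(1-q)\{f_2(1,0)+f_3(2,1)\}$, where
\[
 f_2=-p_2\{\lambda J(1-p_2)+p_3\},\qquad f_3=p_3(1-p_3+\lambda Jp_2)\in[0,\kappa p_3].
\]
The derivatives of $\log(p_2/p_1)$ and $\log(p_3/p_2)$ are $(1-q)(f_2+2f_3)$ and $(1-q)(f_2+3f_3)$.

Consider the open region $p_2<p_1$, $p_3<\lambda qp_2/(12\kappa)$. It is nonempty because the features are affinely independent. There $p_2<1/2$ and $J\geq q$, so both derivatives are at most $-(1-q)\lambda qp_2/4$. The region is therefore forward invariant. Since $p_1\geq1/3$ in it, the ratio $p_2/p_1$ cannot have a positive limit. Thus $p_2,p_3\to0$ and $J\to q$.

The reward on the second request equals the second feature, so $\rho=\infty$. With a conditional baseline or constant weights, the flow is a constant multiple of the one-request flow. Proposition~\ref{prop:as} then applies.
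\end{proof}

\section{Stochastic environments}\label{sec:environment}
We now remove the parameter restriction and allow randomness outside the policy's control. Consider a finite interaction tree, including the initial draw of a request. At every decision history $h$, the policy has a freely controllable, initially positive action distribution $\pi(\cdot\mid h)$. Terminal rewards lie in $[0,1]$ and weights in $[1,\kappa]$. Let $J^*$ be the largest achievable return.

With the shared baseline, the natural flow is
\begin{equation}\label{eq:npg}
 \frac{\dd}{\dd t}\log\pi_t(a\mid h)=\E_t[f_t\mid h,a]-\E_t[f_t\mid h],\qquad f_t=w(R-J_t).
\end{equation}
Here $\E_t$ and $J_t$ refer to the current policy. Define
\begin{equation}\label{eq:P}
 P(b)=J^*-\{1+\lambda(2-J^*)\}b+\lambda b^2.
\end{equation}
We have $P(0)=J^*$ and $P(J^*)=-2\lambda J^*(1-J^*)\leq0$. The smallest root of $P$, denoted $b_\kappa(J^*)$, therefore lies in $[0,J^*]$.

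\begin{proposition}[Exact worst-case return]\label{prop:floor}
Every solution of \eqref{eq:npg} satisfies
\begin{equation}\label{eq:floor}
 \liminf_{t\to\infty}\frac1t\int_0^tJ_s\,\dd s\geq b_\kappa(J^*).
\end{equation}
If $J^*=1$ and $\kappa\leq2$, then $J_t\to1$. Conversely, for every $r\in(b_\kappa(J^*),J^*)$ there is a one-request, two-action environment with optimal return $J^*$ in which $J_t\to r$ from a nonempty open set of initial policies. The converse also holds for the Euclidean softmax flow.
\end{proposition}
\begin{proof}
For $b\in[0,1]$, the minimum of $w(R-b)$ over $w\in[1,\kappa]$ is concave in $R$, and the maximum is convex. Comparison with their chords gives
\[
 R(1-b)-\kappa(1-R)b\leq w(R-b)\leq\kappa R(1-b)-(1-R)b.
\]
Set $b=J_t$. Apply the lower bound under the trajectory law $p^*$ of an optimal policy, and the upper bound under the current law $p_t$:
\[
 \E_*f_t-\E_tf_t\geq J^*(1-b)-\kappa(1-J^*)b-\lambda b(1-b)=P(J_t).
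\]
Sum \eqref{eq:npg} along a trajectory and average under $p^*$. The two laws have the same environment transitions, so the conditional expectations telescope. As in \cite{agarwal}, this yields
\[
 -\frac{\dd}{\dd t}\KL(p^*\|p_t)=\E_*f_t-\E_tf_t,\qquad
 \int_0^tP(J_s)\,\dd s\leq\KL(p^*\|p_0)<\infty.
\]
The polynomial $P$ is convex and is positive below $b_\kappa(J^*)$. Jensen's inequality proves \eqref{eq:floor}.

If $J^*=1$ and $\kappa\leq2$, then $P(b)=(1-b)(1-\lambda b)\geq(1-b)^2$. Thus $(1-J_t)^2$ is integrable. By \eqref{eq:npg} and the finite horizon, $J_t$ is Lipschitz in $t$, so $J_t\to1$.

For the converse, let the first action succeed with probability $J^*$, with weight $1$ on success and $\kappa$ on failure. Let the second succeed with probability $r$, with weight $\kappa$ on success and $1$ on failure. At baseline $r$, the value of the first action minus that of the second is exactly $P(r)<0$. If $\pi$ is the probability of the first action, the baseline is $r+\pi(J^*-r)$. For small $\pi$, the value difference is therefore negative and bounded away from zero. Both flows then drive $\pi$ to zero.
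\end{proof}

In particular, $b_\kappa(1)=\min\{1,1/(\kappa-1)\}$. For $J^*=1-\epsilon$, the root equation becomes $(1-b)(1-\lambda b)=\epsilon(1+\lambda b)$. As $\epsilon\to0$, the worst long-run shortfall from one is
\begin{equation}
 1-b_\kappa(1-\epsilon)\sim
 \begin{cases}
 \kappa\epsilon/(2-\kappa),&\kappa<2,\\
 \sqrt{2\epsilon},&\kappa=2,\\
 (\kappa-2)/(\kappa-1),&\kappa>2.
 \end{cases}
\end{equation}
At length ratio $11$, training can settle arbitrarily close to success $1/10$ although one available action always succeeds. The preferred action finishes quickly when it succeeds and slowly when it fails.

\section{Discussion}
The proofs use only the range of the weights. They apply equally to $T^{-1/2}$, clipped inverse lengths, and other fixed positive weightings. The choices $1/(T+T_{\max})$ and $1/\max\{T,T_{\max}/2\}$ have ratio at most two. They favor short successes while retaining Theorem~\ref{thm:main}(a) at every positive margin, and convergence to certain success in Proposition~\ref{prop:floor}. No weighting with a larger ratio has either guarantee in general.

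An exact conditional baseline made little difference in the experiment of \cite{schwab}. Proposition~\ref{prop:shared} shows that it can decide the limit. That experiment has graded rewards and a branching parameterization, and it falls outside Theorem~\ref{thm:main}.

The margin condition concerns whole trajectories. General autoregressive networks, adaptive optimizers, clipping, and KL penalties are not covered. The case $\kappa=\kappa_c(\rho)$ is left open, although the factor-two statement includes its endpoint. Permanent trapping and cycling are proved for the expected dynamics. For constant-step sampling we prove the exponential delay \eqref{eq:escape}, which does not exclude eventual escape. The counterexamples are worst-case constructions and do not measure how often these failures occur in practice.

\section{Conclusion}
For log-linear policies with separable binary rewards, the length ratio $1+(\sqrt\rho+\sqrt{1+\rho})^2$ separates guaranteed recovery from possible traps and repeated collapse. Its infimum over margins is two. A shared baseline can cause permanent loss at any ratio above one. With a freely controllable policy in a stochastic environment, natural-gradient training has worst-case long-run return $b_\kappa(J^*)$, and it solves every surely solvable task exactly when $\kappa\leq2$.

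\section*{Use of generative AI}
The analysis and text were produced by an AI system. No result relies on numerical computation.

\end{document}
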